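\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\sss}{\scriptscriptstyle}
\newcommand{\piG}{\pi^{\sss\rm G}}
\newcommand{\piS}{\pi^{\sss\rm SCA}}
\newcommand{\rG}{r^{\sss\rm G}}
\newcommand{\rS}{r^{\sss\rm SCA}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\vep}{\varepsilon}
\newcommand{\err}{\operatorname{err}}

\title{Sharp temperature thresholds for finding optimal solutions by stochastic cellular automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

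\begin{abstract}
Stochastic cellular automata (SCA) search for the ground states of an Ising Hamiltonian by updating all $n$ spins at once. Handa, Kamakura, Kamijima and Sakai showed that, at high temperature, SCA can flip more spins than the Glauber dynamics while its equilibrium preserves the ordering of energies up to a relative error $\vep$. We determine the optimal worst-case trade-off among temperature, error and number of spin-flips. For fixed $\vep$, the threshold is $\beta\bar K\sim\frac2{2-\vep}\log n$, where $\bar K$ is the largest cavity field. The highest peak of the equilibrium is far more accurate: its energy is within $(1+o(1))/(2\beta)$ of the minimum. This holds at every temperature for bipartite graphs and for ferromagnets, and up to a sharp spectral threshold in general. For the Sherrington--Kirkpatrick model, where the earlier condition is void, we find the threshold for order-preservation with its exact constant as $\vep\downarrow0$.
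\end{abstract}

\section{Introduction}
Many tasks in scheduling, routing and design ask for the best of exponentially many candidates. Such a task can often be encoded in an Ising Hamiltonian $H$ on a graph with $n$ vertices, so that the best candidates become the ground states \cite{l14}. These are the most likely configurations under the Gibbs distribution $\piG_\beta\propto e^{-\beta H}$. The Glauber dynamics \cite{g63} samples this distribution, but it moves only one spin at a time.

Stochastic cellular automata (SCA) move all spins in parallel, at the price of a distorted equilibrium $\piS_{\beta,q}$. A pinning parameter $q\ge0$ reduces the distortion and also suppresses the spin-flips. Closeness to Gibbs in total variation was proved for $ne^{-4q}\to0$ under Dobrushin's condition \cite{dss12}, and for the planar ferromagnet at low temperature \cite{pss16}.

For optimization it is the ordering of configurations that matters. Handa, Kamakura, Kamijima and Sakai \cite[Theorem~5.1]{hkks19} proved that, if
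\begin{align}\label{eq:old}
\beta\bar K\le\frac12\log\frac{\vep\sqrt v}{2\bar K},
\end{align}
then some $q$ makes SCA flip at least as many spins as Glauber on average, while $\piS_{\beta,q}$ orders the energies correctly up to $\vep$ times the range $R_H$ of $H$. Here $\bar K$ is the largest cavity field and $v$ is the sum of the squared couplings and fields. Since $v\le n\bar K^2$, condition \eqref{eq:old} with $\vep\le1$ never allows $\beta\bar K>\frac14\log n$ or $\vep<2/\sqrt n$. It allows no temperature at all for the complete graph with couplings $\pm1$ and no field, or for the Sherrington--Kirkpatrick (SK) model.

Later work has concentrated on mixing and annealing. Okuyama et al.\ \cite{oskys19} found a pinning condition, which reads $2q\ge\beta\lambda/2$ in our notation, under which the pair Hamiltonian behind SCA is minimized at the ground states. Here $\lambda$ is the largest eigenvalue of minus the coupling matrix. Fukushima-Kimura et al.\ \cite{fhkkks23} proved fast mixing at high temperature and convergence under logarithmic cooling. Recently, Fukushima-Kimura and Sakai \cite{fs26} characterized the pinning that preserves the ground states at zero temperature, and found its critical value for the antiferromagnet on the complete graph. These annealing results let $\beta\uparrow\infty$ on a fixed graph with $q$ proportional to $\beta$, and do not require SCA to keep up with Glauber. As far as we know, \eqref{eq:old} has remained the best general condition for the two properties together.

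In this paper, we find how far the temperature can really be lowered. Section~\ref{s:def} fixes the notation. In Section~\ref{s:flips}, we show that one value of $q$ gives more spin-flips at all temperatures. In Section~\ref{s:close}, we prove matching upper and lower bounds on the error in the ordering. Section~\ref{s:peak} deals with the highest peak of $\piS_{\beta,q}$, and Section~\ref{s:SK} with the SK model. The results are collected in Theorem~\ref{thm:summary} of Section~\ref{s:concluding}, of which the following is a short version.

\begin{thm}\label{thm:short}
Fix $\vep,\eta\in(0,1)$, let $n$ be large, and set $q=\frac12\log(2n-2)$.
\begin{itemize}
\item At every temperature and from every configuration, each spin is at least as likely to flip under SCA as under Glauber.
\item If $\beta\bar K\le(\frac2{2-\vep}-\eta)\log n$, then $\piS_{\beta,q}$ orders the energies correctly up to $\vep R_H$.
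\item Every highest peak of $\piS_{\beta,q}$ has energy within $(1+o(1))\min\{\frac{R_H}n,\frac1{2\beta}\}$ of the minimum. This holds for \emph{all} $\beta>0$ if the graph is bipartite or the couplings are ferromagnetic, and for $\beta\lambda\le(2-\eta)\log n$ in general.
\item For the SK model and $\vep$ small enough, depending on $\eta$, the ordering is correct up to $\vep R_H$ with high probability if $\beta\le(1-\eta)4\pi e_*\vep\log n$. Here $-e_*\approx-0.763$ is the limiting ground-state energy per spin.
\end{itemize}
The constants $\frac2{2-\vep}$, $2$ and $4\pi e_*$ in these three temperature conditions cannot be increased by any choice of $q\ge0$ for which SCA flips at least as many spins as Glauber on average.
\end{thm}

We close the paper by comparing this with \eqref{eq:old} and by stating what remains open.

\section{Definition}\label{s:def}
Let $G=(V,E)$ be a finite simple graph with $n=|V|\ge2$. Let $J$ be a real symmetric matrix with $J_{x,y}=0$ unless $\{x,y\}\in E$, and let $h\in\mathbb R^V$. For $\bs\in\{\pm1\}^V$, put
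\begin{align}
H(\bs)&=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\\
b_x(\bs)&=-\sigma_x\Big(\sum_yJ_{x,y}\sigma_y+h_x\Big).
\end{align}
The last bracket is the cavity field, and flipping the spin at $x$ lowers $H$ by $2b_x(\bs)$. We assume that $H$ is not constant, and write
\[
\bar K=\max_{x,\bs}|b_x(\bs)|,\qquad R_H=\max H-\min H,\qquad\Delta(\bs)=H(\bs)-\min H.
\]
The largest eigenvalue $\lambda$ of $-J$ satisfies $0\le\lambda\le\bar K$. Throughout, $\beta>0$, $q\ge0$ and $u^+=\max\{u,0\}$.

In one update from $\bs$, Glauber and SCA flip the spin at $x$ with respective probabilities
\begin{align}\label{eq:rates}
\rG_x(\bs)=\frac1{n(1+e^{-2\beta b_x(\bs)})},&&
\rS_x(\bs)=\frac1{1+e^{2q-\beta b_x(\bs)}}.
\end{align}
The flips at different sites are mutually exclusive for Glauber and independent for SCA. Let $D_{\bs,\bt}=\{x:\sigma_x\ne\tau_x\}$ and
\begin{align}\label{eq:pair}
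\tilde H(\bs,\bt)&=-\frac12\sum_{x,y}J_{x,y}\sigma_x\tau_y-\frac12\sum_xh_x(\sigma_x+\tau_x)\notag\\
&=H(\bs)-\sum_{x\in D_{\bs,\bt}}b_x(\bs).
\end{align}
SCA moves from $\bs$ to $\bt$ with probability proportional to the symmetric weight $e^{-\beta\tilde H(\bs,\bt)-2q|D_{\bs,\bt}|}$. Summing over $\bt$ gives its reversible measure, as in \cite{dss12,hkks19}:
\begin{align}\label{eq:equil}
\piS_{\beta,q}(\bs)\propto e^{-\beta H(\bs)}\prod_x\big(1+e^{\beta b_x(\bs)-2q}\big)\propto e^{-\beta(H(\bs)-F(\bs))},
\end{align}
where
\[
F(\bs)=\frac1\beta\sum_xg\big(\beta b_x(\bs)\big),\qquad g(u)=\log(1-p+pe^u),\qquad p=\frac1{1+e^{2q}}.
\]
The function $g$ is convex, with $g(0)=0$, $0<g'<1$ and
\begin{align}\label{eq:g}
pu\le g(u)\le p(e^u-1)\qquad[u\in\mathbb R].
\end{align}
In particular, on $(0,\infty)$ the ratio $g(u)/u$ is nondecreasing and $g$ is superadditive. Also, $|g(u)-(u-2q)^+|\le\log2$, so that
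\begin{align}\label{eq:zero}
|F(\bs)-F_{2q/\beta}(\bs)|\le\frac{n\log2}\beta,\qquad\text{where}\quad F_\theta(\bs)=\sum_x\big(b_x(\bs)-\theta\big)^+.
\end{align}
Up to a constant, $H-F_\theta$ is the virtual energy studied in \cite{fs26}.

We control $F$ by comparing the cavity fields with the energy, collectively rather than site by site. Part (i) below is Markov's inequality for quadratic polynomials, which is used in a similar way in \cite{fhkl16}.

\begin{lem}\label{lem:fields}
Fix $\bs$, and write $b_x=b_x(\bs)$ and $\Delta=\Delta(\bs)$.
\begin{enumerate}[(i)]
\item $|\sum_{x\in S}b_x|\le2R_H$ for every $S\subset V$.
\item $\sum_xt_xb_x\le\frac12\Delta+\lambda\sum_xt_x^2$ for every $(t_x)\in[0,1]^V$.
\item $\sum_xb_x^+\le\frac1{2t}\Delta+t\min\{2R_H,\lambda n\}$ for every $t\in(0,1]$.
\item $\sum_xb_x^+\le\Delta$ if $G$ is bipartite or all $J_{x,y}\ge0$.
\end{enumerate}
\end{lem}

\begin{proof}
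Flip each spin $x$ independently with probability $t_x$. The expected value of $H-\min H$ afterwards is
\begin{align}\label{eq:multi}
\Delta-2\sum_xt_xb_x-2\sum_{x,y}J_{x,y}\sigma_x\sigma_yt_xt_y\in[0,R_H].
\end{align}
This gives (ii) by the definition of $\lambda$.

If $t_x=t$ on $S$ and $t_x=0$ elsewhere, then \eqref{eq:multi} is a polynomial $\varphi(t)=\Delta-2t\sum_{x\in S}b_x+ct^2$ that maps $[0,1]$ into $[0,R_H]$. The identity $\varphi'(0)=-3\varphi(0)+4\varphi(\frac12)-\varphi(1)$ gives (i). Moreover, $c=2\varphi(0)-4\varphi(\frac12)+2\varphi(1)\le4R_H$, and $c\le2\lambda n$. Thus $\varphi(t)\ge0$ with $S=\{x:b_x>0\}$ gives (iii).

For (iv), split this $S$ in two: by the bipartition in the first case, and by the value of $\sigma_x$ in the second. Within each part, $J_{x,y}\sigma_x\sigma_y\ge0$. Taking $(t_x)$ in \eqref{eq:multi} to be the indicator of a part shows that the sum of $b_x$ over it is at most $\Delta/2$.
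\end{proof}

By \eqref{eq:g} and Lemma~\ref{lem:fields}(i), we have for every $\bs$
\begin{align}\label{eq:Flow}
F(\bs)\ge-2pR_H.
\end{align}

\section{Conditions for more spin-flips}\label{s:flips}
Given $H$, $\beta$ and $M\ge1$, we call $q$ \emph{$M$-fast} if the expected numbers of spin-flips per update satisfy
\[
\sum_x\rS_x(\bs)\ge M\sum_x\rG_x(\bs)\qquad\text{for all }\bs.
\]
We say \emph{fast} for $1$-fast, which is the property considered in \cite{hkks19}.

\begin{prp}\label{prp:flips}
\begin{enumerate}[(i)]
\item For $1\le M\le n/2$, let
\begin{align}\label{eq:qM}
q_M=\frac12\log\Big(\frac{2n}M-2\Big),\qquad\text{for which}\quad p=p_M=\frac M{2n-M}.
\end{align}
If $q\le q_M$, then $\rS_x(\bs)\ge M\rG_x(\bs)$ for all $H$, $\beta$, $x$ and $\bs$.
\item If $q$ is fast, then $2q\le\log(2n)+2\beta R_H/n$.
\end{enumerate}
\end{prp}

\begin{rmk}
The sufficient condition in \cite[Proposition~3.1]{hkks19} and \cite[Remark~2.3]{fhkkks23} is $2q\le\log n-\beta\bar K$. Part (i) removes the dependence on the temperature.
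\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:flips}]
(i) With $N=n/M$ and $z=e^{-\beta b_x(\bs)}$, the claim is that $1+e^{2q}z\le N(1+z^2)$. It holds because
\[
N(1+z^2)-1\ge(N-1)(1+z^2)\ge2(N-1)z.
\]
(ii) At a ground state, $\phi_x=e^{\beta b_x}\le1$ for all $x$. Let $\bar\phi=\frac1n\sum_x\phi_x$. Then
\[
e^{-2q}n\bar\phi\ge\sum_x\rS_x\ge\sum_x\rG_x=\frac1n\sum_x\frac{\phi_x^2}{1+\phi_x^2}\ge\frac{\bar\phi^2}2.
\]
Jensen's inequality and Lemma~\ref{lem:fields}(i) give $\bar\phi\ge e^{-2\beta R_H/n}$, which completes the proof.
\end{proof}

\section{A sharp condition for being close to Gibbs}\label{s:close}
We use the notion of closeness introduced in \cite{hkks19}.

\begin{dfn}
The measure $\piS_{\beta,q}$ is \emph{$\vep$-close to Gibbs in the sense of order-preservation} if $\piS_{\beta,q}(\bs)\ge\piS_{\beta,q}(\bt)$ implies $H(\bs)\le H(\bt)+\vep R_H$. We denote the least such $\vep\in[0,1]$ by $\err(H,\beta,q)$.
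\end{dfn}

By \eqref{eq:equil},
\begin{align}\label{eq:order}
\piS_{\beta,q}(\bs)\ge\piS_{\beta,q}(\bt)\quad\Leftrightarrow\quad H(\bs)-H(\bt)\le F(\bs)-F(\bt).
\end{align}

\begin{prp}\label{prp:upper}
With $B=\beta\bar K$, we have $\err(H,\beta,q)\le2p+2g(B)/B$.
\end{prp}

\begin{proof}
Since $g(u)\le u^+g(B)/B$ for $u\le B$, Lemma~\ref{lem:fields}(i) gives $F\le2R_Hg(B)/B$. Combine this with \eqref{eq:Flow} and \eqref{eq:order}.
\end{proof}

Next we show that neither this estimate nor the choice $q=q_M$ loses anything to leading order.

\begin{prp}\label{prp:minimax}
Let $M\ge1$, and suppose that $n/M\to\infty$ and $B\to\infty$, at any relative speed. Then
\begin{align}\label{eq:minimax}
\sup_{H,\beta:\,\beta\bar K=B}\ \inf_{q:\,M\text{-fast}}\err(H,\beta,q)=(1+o(1))\,\Lambda,
\end{align}
where $H$ ranges over all Hamiltonians on $n$ spins, and
\begin{align}\label{eq:Lambda}
\Lambda=\min\Big\{1,\ \frac2B\log\Big(1+\frac{Me^B}{2n}\Big)\Big\}.
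\end{align}
\end{prp}

\begin{proof}
Let $w=M/(2n)$. For fixed $B_0>0$ and $B\ge B_0$, convexity gives
\[
\frac1B\log(1+we^B)\ge\frac1{B_0}\log(1-w+we^{B_0})=(1+o(1))\,w\,\frac{e^{B_0}-1}{B_0}.
\]
As $B_0$ is arbitrary, $\Lambda/w\to\infty$, and in particular $n\Lambda\to\infty$. For $q=q_M$, we have $w\le p_M=(1+o(1))w$ and $g(B)\le\frac{p_M}w\log(1+we^B)$. The upper bound in \eqref{eq:minimax} now follows from Propositions~\ref{prp:flips}(i) and \ref{prp:upper}.

For the lower bound, fix $\alpha\in(0,\frac14)$ and write $n=r+k$ with $r$ odd and $k/r\to\alpha$. Let $G$ consist of a clique on $r$ vertices, with couplings $-1/(r-1)$ and no field, and of $k$ isolated vertices with field $1$. If $s$ is the sum of the spins on the clique and $j$ is the number of isolated minus spins, then
\begin{align}\label{eq:clique}
H=\frac{s^2-r}{2(r-1)}+2j-k,\qquad
b_x=\begin{cases}\dfrac{\sigma_xs-1}{r-1}&[x\text{ in the clique}],\\[2mm]-\sigma_x&[x\text{ isolated}].\end{cases}
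\end{align}
Hence $\bar K=1$ and $R_H=\frac{r+1}2+2k$. Take $\beta=B$, let $q$ be any $M$-fast parameter, and put
\[
\gamma=g(B)/B\in[p,1),\qquad\gamma'=\min\{\gamma,\tfrac12\}.
\]
All estimates below are uniform in $q$.

First we claim that
\begin{align}\label{eq:gamma}
2\gamma'\ge(1-o(1))\frac\Lambda{1+\alpha}.
\end{align}
Consider a configuration with $s=1$ and $j=0$. All $b_x$ are nonpositive, so SCA flips at most $np$ spins on average. On the clique, $b_x=0$ at $\frac{r+1}2$ sites and $b_x=-\frac2{r-1}$ at the others. If $B>\sqrt n$, the former sites alone force $np\ge r/(4n)$, so $\gamma\ge1+(\log p)/B=1-o(1)$. If $B\le\sqrt n$, Glauber flips at least $(1-o(1))r/(2n)$ spins on average. Hence $p\ge cw$ with $c=(1-o(1))/(1+\alpha)<1$, and by concavity
\[
g(B)\ge\log\big(1+c(1-e^{-B})we^B\big)\ge c(1-e^{-B})\log(1+we^B).
\]
This proves \eqref{eq:gamma}.

Next we exhibit a wrongly ordered pair. Let $\bs$ be the all-plus configuration. By \eqref{eq:g},
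\[
F(\bs)\ge r\gamma-kp\ge(r-k)\gamma.
\]
Let $m=(1-\gamma-\alpha/4)^+$, and let $\bt$ be any configuration with $1\le s\le1+m(r-1)$. Then $b_x(\bt)\le m$ on the clique. If $m>0$, then
\[
g(Bm)\le p(e^{Bm}-1)\le e^{-B(1-m)}(e^{B\gamma}-1)\le B\gamma e^{-B\alpha/4},
\]
where we used $p(e^B-1)=e^{B\gamma}-1\le B\gamma e^{B\gamma}$. The resulting bound is trivial if $m=0$. For large $B$, therefore, $F(\bt)\le r\gamma e^{-B\alpha/4}+k\gamma\le2k\gamma$, and
\begin{align}\label{eq:d}
F(\bs)-F(\bt)\ge d:=(r-3k)\gamma'.
\end{align}

It remains to tune the energy of $\bt$. Start with $j=k$ and with the largest admissible $s$, which is $mr+O(1)$. For large $n$,
\[
H(\bs)-H(\bt)=\frac r2(1-m^2)-2k+O(1)\le r\gamma'+\frac{r\alpha}4-2k+O(1)\le d,
\]
because $d\ge r\gamma'-3k/2$. Now flip one spin at a time, lowering $j$ to $0$ and then $s$ to $1$. The energy difference changes by at most $2$ per step and ends at $\frac{r+1}2>d$. So some $\bt$ on this path satisfies $d-2\le H(\bs)-H(\bt)\le d$.

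By \eqref{eq:order} and \eqref{eq:d}, this pair has $\piS_{\beta,q}(\bs)\ge\piS_{\beta,q}(\bt)$. Since $d\to\infty$ by \eqref{eq:gamma},
\[
\err(H,\beta,q)\ge\frac{d-2}{R_H}\ge(1-o(1))\frac{1-3\alpha}{(1+4\alpha)(1+\alpha)}\,\Lambda.
\]
Letting $\alpha\downarrow0$ completes the proof.
\end{proof}

\section{A sharp condition for locating the ground states}\label{s:peak}
In the pair just constructed, the overrated configuration $\bs$ has a high energy. Near the minimum of $H$, Lemma~\ref{lem:fields} leaves little room for positive $b_x$, and the distortion is much smaller. We call a maximizer of $\piS_{\beta,q}$ a \emph{peak}, and set
\[
\Gamma=\min\Big\{\frac{R_H}n,\frac1{2\beta}\Big\}.
\]

\begin{prp}\label{prp:peak}
For every $\eta\in(0,1]$ there are constants $C_\eta$ and $n_\eta$ with the following property. Let $n\ge n_\eta$ and $q=q_1$, and suppose that one of the following holds:
\begin{enumerate}[(a)]
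\item $G$ is bipartite;
\item $J_{x,y}\ge0$ for all $x,y$;
\item $\beta\lambda\le(2-\eta)\log n$.
\end{enumerate}
Then every peak $\bs$ satisfies
\begin{align}\label{eq:peak}
H(\bs)-\min H\le\Big(1+C_\eta\frac{\log n}{\sqrt n}\Big)\Gamma.
\end{align}
\end{prp}

\begin{rmk}\label{rmk:exact}
The fields $h_x$ are arbitrary in all three cases, and so are the signs and sizes of the couplings in (a). If the couplings and fields are integers, then all energy differences are even integers. In that case \eqref{eq:peak} shows that, for large $n$ and $\beta\ge\frac13$, every peak is an \emph{exact} ground state.
\end{rmk}

\begin{proof}[Proof of Proposition~\ref{prp:peak}]
Write $b_x=b_x(\bs)$ and $\Delta=\Delta(\bs)$. We have $p=1/(2n-1)\le1/n$ and $2q\ge\log n$. From \eqref{eq:Flow} and $g\ge\log(1-p)\ge-1/(2n-2)$, we get $F\ge-\frac n{n-1}\Gamma$ everywhere. Comparing $\bs$ with a ground state in \eqref{eq:order} yields
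\begin{align}\label{eq:start}
\Delta\le F(\bs)+\frac n{n-1}\Gamma.
\end{align}
We claim that, for large $n$,
\begin{align}\label{eq:claim}
p\sum_xb_x^+\le\frac{\Delta+4\Gamma\log n}{\sqrt n},&&\beta\Delta\le\frac4\eta.
\end{align}
Suppose this is true. Since $2b_x\le\Delta$, we have $\beta b_x\le2/\eta$ for all $x$. Then \eqref{eq:g} gives
\[
F(\bs)\le e^{2/\eta}p\sum_xb_x^+\le e^{2/\eta}\,\frac{\Delta+4\Gamma\log n}{\sqrt n}.
\]
Inserting this into \eqref{eq:start} and solving for $\Delta$ proves \eqref{eq:peak}.

In cases (a) and (b), the first inequality in \eqref{eq:claim} follows from Lemma~\ref{lem:fields}(iv). The same lemma and the superadditivity of $g$ give $\beta F(\bs)\le g(\beta\Delta)$. Hence \eqref{eq:start} implies
\[
-\log\big(p+(1-p)e^{-\beta\Delta}\big)=\beta\Delta-g(\beta\Delta)\le1.
\]
As $p\le\frac13$, we obtain $e^{-\beta\Delta}\ge e^{-1}-\frac13>e^{-4}$, which gives the second inequality.

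In case (c), the first inequality follows from Lemma~\ref{lem:fields}(iii) with $t=n^{-1/2}$, because $\min\{2R_H/n,\lambda\}\le4\Gamma\log n$. For the second, we use the Kearns--Saul inequality \cite{ks98} in the form
\begin{align}\label{eq:KS}
g(u)\le pu+\frac{u^2}{8q}\qquad[u\in\mathbb R].
\end{align}
To verify it, write $g(u)=\frac u2+\log\cosh(q-\frac u2)-\log\cosh q$ and, as in \cite{jj00}, bound the concave function $y\mapsto\log\cosh\sqrt y$ by its tangent at $q^2$. This gives $g(u)\le pu+u^2\tanh(q)/(8q)$.

By \eqref{eq:KS} on $[0,4q]$ and by $g'<1$ beyond, we have for all $u\ge0$
\[
g(u)\le pu+tu-2qt^2,\qquad\text{where }t=\min\{1,u/(4q)\}.
\]
Let $t_x$ be this value of $t$ for $u=\beta b_x^+$, so that $t_x=0$ when $b_x\le0$. Then
\[
F(\bs)\le p\sum_xb_x^++\sum_xt_xb_x-\frac{2q}\beta\sum_xt_x^2.
\]
Let $\rho=1-\eta/2\in[\frac12,1)$. Applying Lemma~\ref{lem:fields}(ii) to the numbers $t_x/(2\rho)\in[0,1]$, and using $\beta\lambda\le4q\rho$, we find
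\[
\sum_xt_xb_x\le\rho\Delta+\frac\lambda{2\rho}\sum_xt_x^2\le\rho\Delta+\frac{2q}\beta\sum_xt_x^2.
\]
Thus $F(\bs)\le p\sum_xb_x^++\rho\Delta$, and \eqref{eq:start} gives
\[
\Big(\frac\eta2-\frac1{\sqrt n}\Big)\Delta\le\Big(\frac n{n-1}+\frac{4\log n}{\sqrt n}\Big)\Gamma.
\]
Since $\beta\Gamma\le\frac12$, this completes the proof of \eqref{eq:claim}.
\end{proof}

Just beyond condition (c), the peaks can be among the worst configurations. The example is the complete-graph antiferromagnet, whose zero-temperature pinning threshold is determined in \cite{fs26}. The point here is that every fast $q$ pins too weakly.

\begin{prp}\label{prp:peaksharp}
Let $n$ be odd, $h=0$, and $J_{x,y}=-1/(n-1)$ for all $x\ne y$, so that $\lambda=1$. Fix $\eta>0$. Uniformly in $\beta\ge(2+\eta)\log n$ and in fast $q$, every peak satisfies $\Delta(\bs)=(1-o(1))R_H$.
\end{prp}

\begin{proof}
This is \eqref{eq:clique} with $k=0$. As before, a configuration with $s=1$ forces $np\ge\frac14$. Hence $2q\le\log(4n)$, and $\theta=2q/\beta\le\theta_0<\frac12$ for large $n$, where $\theta_0$ depends only on $\eta$. With $m=|s|/n$, \eqref{eq:zero} gives
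\[
\frac{H-F}n=\frac{m^2}2-\frac{1+m}2(m-\theta)^++o(1).
\]
The main term is nonnegative on $[0,\theta]$. On $[\theta,1]$ it is linear with slope at most $-\frac14$, and it equals $\theta-\frac12\le\theta_0-\frac12<0$ at $m=1$. So every minimizer of $H-F$ has $m=1-o(1)$.
\end{proof}

\section{The threshold for the SK spin glass}\label{s:SK}
In this section, $h=0$ and the couplings on the complete graph are independent centered Gaussians of variance $1/n$. We call such a $J$ an SK matrix, and write whp for ``with probability tending to one as $n\to\infty$''. Here $\bar K$ is of order $\sqrt n$, so the worst-case bound of Section~\ref{s:close} is far from the truth.

We use the following known facts.
\begin{itemize}
\item $\frac1n\max H$ converges in probability to a constant $e_*>0$ \cite{gt02}. By symmetry, $R_H/n\to2e_*$.
\item The operator norm satisfies $\|J\|\le3$ whp \cite{agz10}.
\item An $L$-Lipschitz function $f$ of independent standard Gaussians satisfies $\operatorname{Var}f\le L^2$ and $\mathbb P(f\ge\mathbb Ef+z)\le e^{-z^2/(2L^2)}$ for $z\ge0$ \cite{blm13}.
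\end{itemize}

\begin{prp}\label{prp:SK}
For every $\eta\in(0,1)$ there is an $\vep_0>0$ such that, for fixed $\vep\in(0,\vep_0)$ and $\beta_\vep=4\pi e_*\vep\log n$, the following both hold whp:
\begin{enumerate}[(i)]
\item $\err(H,\beta,q_1)\le\vep$ for all $\beta\le(1-\eta)\beta_\vep$;
\item $\err(H,\beta,q)>\vep$ for all $\beta\ge(1+\eta)\beta_\vep$ and all fast $q$.
\end{enumerate}
\end{prp}

The constant comes from configurations in which a small set of spins feels unusually large cavity fields. The next lemma measures their effect.

\begin{lem}\label{lem:SK}
Let $\zeta\in(0,1)$. For every sufficiently large fixed $T$, there is a $c>0$ such that the following both hold whp:
\begin{enumerate}[(i)]
\item $\max F_T\le(1+\zeta)n/(2\pi T)$;
\item there are $\bs$ and $\bt$ such that, for all $\theta\in[0,T]$,
\[
\frac{(1-\zeta)n}{2\pi T}\le H(\bs)-H(\bt)\le F_\theta(\bs)-F_\theta(\bt)-cn.
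\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $F_T(\bs)=\max_{S\subset V}\sum_{x\in S}(b_x(\bs)-T)$. Let $u\in\{0,\pm1\}^V$ agree with $\bs$ on $S$ and vanish elsewhere. Then
\[
\sum_{x\in S}b_x(\bs)=-\langle Ju,\bs\rangle\le\|Ju\|_1.
\]
Fix $u$ with $k=sn\ge1$ nonzero entries. Then $\mathbb E\|Ju\|_1\le n\sqrt{2s/\pi}$. As a function of the standard Gaussians $\sqrt nJ_{x,y}$, the quantity $\|Ju\|_1=\max_{\bx\in\{\pm1\}^V}\langle Ju,\bx\rangle$ is $\sqrt{2k}$-Lipschitz, since $\frac1n\sum_{\{x,y\}}(u_x\xi_y+u_y\xi_x)^2\le2k$.

There are at most $(2e/s)^k$ such vectors $u$. Apply the tail bound with $z=2k\sqrt{\log(2e/s)}+\sqrt{8n\log n}$, and sum over $u$ and $k$. With probability at least $1-1/n$,
\[
\frac{\max F_T}n\le\sup_{0<s\le1}\Big\{\sqrt{2s/\pi}+2s\sqrt{\log(2e/s)}-Ts\Big\}+o(1).
\]
For $s\le T^{-4}$, the expression in braces is $O(T^{-2})$. For $s\ge T^{-4}$, it is at most $\sqrt{2s/\pi}-T's\le1/(2\pi T')$, where $T'=T-2\sqrt{\log(2eT^4)}$. Since $T'/T\to1$ as $T\to\infty$, this proves (i).

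(ii) Let $a=(1-\zeta/2)/(\pi T)$. The constants in $O(\cdot)$ below are absolute. Let $\Psi(y)=\mathbb E(Z+y)^+$ for a standard Gaussian $Z$, so that $0\le\Psi',\Psi''\le1$.

We start with an observation that will be used twice. Let $W\subset V$ and $\kappa\in[0,1]$ be deterministic. Let a configuration $\bx$ and numbers $(y_x)_{x\in W}$ be independent of the restriction to $W$ of an SK matrix $J'$, and suppose that
\begin{align}\label{eq:form}
b_x(\bx)=y_x-\kappa\,\xi_x\sum_{z\in W}J'_{x,z}\xi_z\qquad[x\in W].
\end{align}
Suppose also that $\nu=\kappa^2(|W|-1)/n$ is $1-O(a^2)$, that the average of the $y_x$ tends to $a$ in probability, and that $\sum_xy_x^2=O(a^2n)$ whp. We claim that, whp,
\begin{align}\label{eq:bulk}
\frac1n\sum_{x\in W}\big(b_x(\bx)-\theta\big)^+=\Psi(a-\theta)+O(a^2)\qquad\text{for all }\theta\in[0,T].
\end{align}
Indeed, given $\bx$ and $(y_x)$, each $b_x(\bx)$ is Gaussian with mean $y_x$ and variance $\nu$. The conditional mean of the $x$-th term is thus within $1-\nu$ of $\Psi(y_x-\theta)$. Taylor's formula at $a-\theta$ shows that the conditional mean of the left side of \eqref{eq:bulk} has the stated form whp. The sum has partial derivatives bounded by $2$ in each $J'_{x,z}$, so its conditional variance is at most $2n$. Chebyshev's inequality gives \eqref{eq:bulk} on a finite $a^2$-net of values of $\theta$. This suffices, because the left side and $\Psi(a-\theta)$ are $1$-Lipschitz in $\theta$.

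To construct $\bs$, let $s=\pi a^2/2$, fix a set $S$ of $\lfloor sn\rfloor$ vertices, and let $W=V\setminus S$. For $x\in W$, let $Y_x=\sum_{z\in S}J_{x,z}$. Set $\sigma_x=1$ on $S$ and $\sigma_x=-\operatorname{sgn}Y_x$ on $W$. Then \eqref{eq:form} holds with $J'=J$, $\kappa=1$ and $y_x=|Y_x|$. The $y_x$ are i.i.d., with mean tending to $\sqrt{2s/\pi}=a$ and second moment tending to $s$, so \eqref{eq:bulk} applies.

The couplings within $S$ and within $W$ are independent of $\bs$, so their contributions to $H(\bs)$ are centered Gaussians of variance at most $n$. Consequently, both $H(\bs)$ and $\sum_{x\in S}b_x(\bs)$ equal $\sum_{x\in W}|Y_x|+o(n)$ whp. Using $(b-\theta)^+\ge b-T$ on $S$, we obtain, whp and for all $\theta\in[0,T]$,
\begin{align}\label{eq:sigma}
\frac{H(\bs)}n=a+O(a^2),&&\frac{F_\theta(\bs)}n\ge a-sT+\Psi(a-\theta)-O(a^2).
\end{align}

To construct $\bt$, let $\rho=a/(2e_*)$. Enlarging the probability space, write $J=\sqrt{1-\rho^2}\,J'+\rho J''$ with independent SK matrices $J'$ and $J''$. This is harmless, since the event in (ii) depends only on $J$. Let $\bt$ maximize the Hamiltonian $H''$ of $J''$. Then \eqref{eq:form} holds with $W=V$, $\kappa=\sqrt{1-\rho^2}$ and $y_x=-\rho\tau_x(J''\bt)_x$. Moreover,
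\[
\frac1n\sum_xy_x=\frac{2\rho H''(\bt)}n\to a,\qquad\frac1n\sum_xy_x^2\le\rho^2\|J''\|^2=O(a^2)\quad\text{whp}.
\]
The contribution of $J'$ to $H(\bt)$ is again $o(n)$. Hence, whp and for all $\theta\in[0,T]$,
\begin{align}\label{eq:tau}
\frac{H(\bt)}n=\frac a2+o(1),&&\frac{F_\theta(\bt)}n=\Psi(a-\theta)+O(a^2).
\end{align}

Subtract \eqref{eq:tau} from \eqref{eq:sigma}. The terms $\Psi(a-\theta)$ cancel, and $sT=\frac a2-\frac{\zeta a}4$, so
\[
\frac{H(\bs)-H(\bt)}n=\frac a2+O(a^2),\qquad\frac{F_\theta(\bs)-F_\theta(\bt)}n\ge\frac a2+\frac{\zeta a}4-O(a^2).
\]
For large $T$, this proves (ii) with $c=\zeta a/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:SK}]
(i) Let $T=((1-\eta)4\pi e_*\vep)^{-1}$, which is large when $\vep$ is small. At $\beta=(1-\eta)\beta_\vep$ we have $2q_1/\beta\ge T$, so $F\le F_T+o(n)$ by \eqref{eq:zero}. The same bound holds for all smaller $\beta$, because $g(\beta b)/\beta$ is nondecreasing in $\beta$ for every real $b$. By \eqref{eq:Flow}, \eqref{eq:order} and Lemma~\ref{lem:SK}(i) with $\zeta=\eta$, whp,
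\[
\err(H,\beta,q_1)\le\frac{1+\eta}{4\pi e_*T}+o(1)=(1-\eta^2)\vep+o(1).
\]

(ii) Let $T=((1+\eta/2)4\pi e_*\vep)^{-1}$. By Proposition~\ref{prp:flips}(ii), whp every pair $(\beta,q)$ in question satisfies
\[
\frac{2q}\beta\le\frac1{(1+\eta)4\pi e_*\vep}+4e_*+o(1)\le T,
\]
provided $\vep$ is small. Take $\bs$ and $\bt$ from Lemma~\ref{lem:SK}(ii) with $\zeta=\eta/4$. The error in \eqref{eq:zero} is $o(n)$, so \eqref{eq:order} gives $\piS_{\beta,q}(\bs)\ge\piS_{\beta,q}(\bt)$. Therefore
\[
\err(H,\beta,q)\ge\Big(1-\frac\eta4\Big)\Big(1+\frac\eta2\Big)\vep-o(1)>\vep.\qedhere
\]
\end{proof}

\section{Concluding remark}\label{s:concluding}
We collect the propositions of Sections~\ref{s:flips}--\ref{s:SK} in one statement.

\begin{thm}\label{thm:summary}
Let $1\le M\le n/2$, and define $q_M$ and $p_M$ by \eqref{eq:qM}.
\begin{enumerate}[(i)]
\item For every $H$ and every $\beta>0$, SCA with $q=q_M$ flips each spin with at least $M$ times the Glauber probability. Its equilibrium is $\vep$-close to Gibbs in the sense of order-preservation whenever
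\begin{align}\label{eq:new}
\vep\ge2p_M+\frac2{\beta\bar K}\log\Big(1+p_M\big(e^{\beta\bar K}-1\big)\Big).
\end{align}
\item As $n/M\to\infty$ and $B=\beta\bar K\to\infty$, the smallest error that $M$-fast parameters can guarantee for all Hamiltonians is $(1+o(1))\Lambda$, with $\Lambda$ as in \eqref{eq:Lambda}. The choice $q=q_M$ attains it.
\item Fix $\eta\in(0,1]$ and let $q=q_1$. If $G$ is bipartite, or all $J_{x,y}\ge0$, or $\beta\lambda\le(2-\eta)\log n$, then every peak $\bs$ satisfies
\[
H(\bs)-\min H\le(1+o(1))\min\Big\{\frac{R_H}n,\frac1{2\beta}\Big\},
\]
uniformly in $H$ and $\beta$ as $n\to\infty$. For $\beta\lambda\ge(2+\eta)\log n$, there are models in which every fast $q$ gives $H(\bs)-\min H=(1-o(1))R_H$.
\item For the SK model, a fast $q$ with an $\vep$-close equilibrium exists whp for all $\beta\le(1-\eta)4\pi e_*\vep\log n$, and for no $\beta\ge(1+\eta)4\pi e_*\vep\log n$. Here $\eta\in(0,1)$ and $\vep\in(0,\vep_0(\eta))$ are fixed.
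\end{enumerate}
\end{thm}

To deduce Theorem~\ref{thm:short}, take $M=1$. The right side of \eqref{eq:new} is nondecreasing in $\beta\bar K$, and at $\beta\bar K=c\log n$ it tends to $2(1-1/c)^+$. This limit equals $\vep$ at $c=2/(2-\vep)$, and (ii) gives the converse. The other assertions are (i), (iii) and (iv).

Part (i) contains the theorem of \cite{hkks19} for every $n\ge2$ and $\beta>0$. Indeed, \eqref{eq:old} and $v\le n\bar K^2$ imply $e^{\beta\bar K}\le\vep\sqrt n/2$. The right side of \eqref{eq:new} with $M=1$ is then at most
\[
4p_1e^{\beta\bar K}\le\frac{2\vep\sqrt n}{2n-1}\le\vep.
\]
Unlike \eqref{eq:old}, condition \eqref{eq:new} does not involve $v$, so it applies to dense graphs as well. It also allows many more spin-flips: for $M=n^\alpha$ with $0\le\alpha<1$, the error still tends to zero when $\beta\bar K\le(1-\alpha)\log n$.

If only the ground states are of interest, part (iii) shows that high temperature is often unnecessary. For a $\pm1$ spin glass on a large subset of $\mathbb Z^d$, for example, the single parameter $q_1$ is fast and makes every peak an exact ground state for all $\beta\ge\frac13$ (Remark~\ref{rmk:exact}).

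Three questions remain open here. As in \cite{hkks19}, speed is measured by spin-flips per update, and we make no claim about mixing times. Our converse statements concern a pinning parameter common to all sites, not the site-dependent ones of \cite{fhkkks23,fs26}. Finally, the SK constant is identified only in the limit $\vep\downarrow0$, and we do not know the exact threshold for a given $\vep$.

\end{document}
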